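\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bbm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\def\indicator{{\mathbbm{1}}}
\def\BL{{BL}_{\mathrm{int}}}
\def\Gbit{\widehat{G}_{\textnormal{1-bit}}}
\def\var{\operatorname{var}}
\def\dd{\,\mathrm{d}}
\def\eE{{\mathbb E}}
\def\rR{{\mathbb R}}
\def\zZ{{\mathbb Z}}

\title{Estimation of Bandlimited Signals by Blockwise Inversion:
a Short Proof of the ``Precision Indifference'' Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A bounded bandlimited signal is sampled in independent Gaussian noise with
oversampling ratio $N$, and only the sign of each sample is kept. Kumar and
Prabhakaran showed that a pointwise mean-squared error of $O(1/N)$ is still
achievable. Their estimate is the limit of a non-linear recursion, and its
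analysis requires extra dither when the noise is weak. A short proof with a
closed-form estimate is given in this work. The bits are averaged in blocks of
about $\sqrt{N}$, the noise distribution function is inverted on each average,
and the result is lowpass filtered once. The analysis is a single
bias--variance calculation. It holds for every $N$ and, without dither, for
every positive noise variance. A matching lower bound for unquantized samples
is included.
\end{abstract}

\begin{IEEEkeywords}
bandlimited signals, oversampling, single-bit quantization, estimation
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

Consider an array of sensors that measures a bandlimited field, with
independent Gaussian noise at each sensor. If about $N$ sensors are placed in
each Nyquist interval and each reports a real number, then a lowpass filter
brings the mean-squared error down to order $1/N$. If each sensor reports only
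a sign, then the filter returns a non-linearly distorted version of the field.
Kumar and Prabhakaran~\cite[Theorem~4.1]{KP12} (see also~\cite{KP13}) showed
that this distortion can be undone at the cost of a constant factor.

\textit{Precision indifference principle~\cite{KP12}:} For bounded bandlimited
signals in independent Gaussian noise, single-bit samples suffice for a maximum
pointwise mean-squared error of order $1/N$, which is the best order possible
with unquantized samples.

Let $g$ be the signal, $F$ the cumulative distribution function (cdf) of the
noise, and $\phi$ the lowpass kernel. The bit recorded at time $t$ has mean
$F(g(t))$. The proof in~\cite{KP12} filters the bits first, and must then
recover $g$ from a noisy version of the convolution of $F(g)$ with $\phi$. Most
of that proof is spent on this non-linear equation in a function space.

In this work the non-linearity is removed \textit{before} the lowpass filter is
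applied, when only a scalar function has to be inverted. A block of $\sqrt{N}$
consecutive bits gives an estimate of the local value of $g$ whose bias and
variance are both $O(1/\sqrt{N})$. The squared bias is thus already $O(1/N)$.
The filter leaves $g$ unchanged and in effect averages about $\sqrt{N}$
independent blocks, which reduces the variance to $O(1/N)$ as well.

\textit{Prior art:} The recursion in~\cite{KP12} adapts the contraction-mapping
method of Landau and Miranker~\cite{LM61}. It is shown to contract when the
noise variance is large enough, and estimation without extra dither is left
there as an open direction. Goyal and Kumar~\cite{GK22} also use a contraction,
for a finite-dimensional problem with quantized Fourier samples. Kumar and
Kumar~\cite{KK16} avoid the recursion for images by adding a large dither and
treating $F$ as linear; for a fixed dither, this approximation leaves a bias
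that does not vanish with $N$.

The ingredients used below are known. Local averaging of bits followed by
inversion of the noise cdf goes back to Masry and Cambanis~\cite{MC81} and
Masry~\cite{M81}. As noted in~\cite{KP12}, Masry's results give $O(N^{-2/3})$
for bandlimited signals. The same inversion is used for a constant signal
in~\cite[Sec.~IV-C]{KP12}. The closest method is that of Brown, Cai, and
Zhou~\cite{BCZ10} for regression in exponential families. They bin the data,
transform each bin, and then smooth, and the square-root bin size also appears
in their work. Their transformation stabilizes the variance, and their analysis
uses quantile coupling. The contribution here is the observation that this
scheme, with $F^{-1}$ as the transformation and $\phi$ as the smoother, proves
the principle from two moments alone. The lower bound is a standard two-point
argument, in the form used by Brown and Low~\cite{BL96}. No result
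of~\cite{KP12} is used in the proofs.

\textit{Notation:} The symbols $\star$, $\eE$, $\var$, and $\indicator(\cdot)$
stand for convolution, expectation, variance, and the indicator of an event.
The Fourier transform of $\phi$ is
$\tilde{\phi}(\omega)=\int\phi(t)e^{-j\omega t}\dd t$. Integrals and sums
without limits run over $\rR$ and $\zZ$.

\textit{Organization:} Sec.~\ref{sec:formulation} states the model, and
Sec.~\ref{sec:background} records two elementary estimates. The principle is
proved in Sec.~\ref{sec:estimation}, and Sec.~\ref{sec:conclusions} concludes.
The Appendix contains the proof of the lower bound, on which the single-bit
analysis does not depend.

\section{Problem formulation}
\label{sec:formulation}

The model is that of~\cite{KP12}. Fix $\lambda>1$, put $a=(\lambda-1)/2$, and
let
\begin{align}
\phi(t)=\frac{\sin((\pi+a)t)}{\pi t}\cdot\frac{\sin(at)}{at},
\label{eq:phi}
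\end{align}
extended to $t=0$ by continuity. This kernel is smooth, and both $\phi$ and
$\phi'$ are $O(1/t^2)$ at infinity. Hence the constants
\begin{align*}
C_\phi:=\int|\phi(t)|\dd t,\qquad
L_\phi:=\int|\phi'(t)|\dd t,\qquad
E_\phi:=\int\phi(t)^2\dd t
\end{align*}
are finite. The signals are the real functions in the class
\begin{align}
\BL:=\{g:\ |g(t)|\le 1\text{ and }(g\star\phi)(t)=g(t)\text{ for all }t\in\rR\}.
\label{eq:class}
\end{align}
They need not have finite energy.

Let $N$ be a positive integer and $\tau=1/(\lambda N)$. The perfect samples and
the single-bit samples are
\begin{align*}
Y_n=g(n\tau)+W_n\qquad\text{and}\qquad X_n=\indicator(Y_n\ge 0),
\qquad n\in\zZ,
\end{align*}
where the $W_n$ are independent ${\cal N}(0,\sigma^2)$ variables with known
$\sigma>0$ and cdf $F$. By the symmetry of the noise, the $X_n$ are independent
bits with
\begin{align}
\eE X_n=F(g(n\tau)).
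\label{eq:bitmean}
\end{align}
In~\cite{KP12} an independent Gaussian dither may be added before quantization.
This only changes the value of $\sigma$, so it is covered by the same model.

The \textit{distortion} of an estimate $\widehat{G}$ is its mean-squared error
at the worst time and for the worst signal,
\begin{align*}
D(\widehat{G}):=\sup_{g\in\BL}\ \sup_{t\in\rR}\ \eE|\widehat{G}(t)-g(t)|^2 .
\end{align*}

\section{Background}
\label{sec:background}

The first estimate says that the signals vary slowly. For $g\in\BL$ and $s<t$,
the two conditions in (\ref{eq:class}) give
\begin{align}
|g(t)-g(s)|\le\int|\phi(t-u)-\phi(s-u)|\dd u
\le\int\!\!\int_s^t|\phi'(v-u)|\dd v\dd u=L_\phi\,(t-s).
\label{eq:lipschitz}
\end{align}

The second concerns the inversion of $F$. An average of bits can equal $0$ or
$1$, where $F^{-1}$ is infinite, so $F^{-1}$ is modified outside the range of
interest. Define $Q:[0,1]\to\rR$ by
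\begin{align}
Q(p)=F^{-1}(p)\qquad\text{for }F(-1)\le p\le F(1),
\label{eq:Q}
\end{align}
and continue it beyond each end of this interval by the second-order Taylor
polynomial of $F^{-1}$ at that end. Since $F$ is smooth and $F'>0$, the
function $Q$ is twice continuously differentiable on $[0,1]$. The constants
$K_1:=\max|Q'|$ and $K_2:=\max|Q''|$ depend only on $\sigma$.

\begin{lemma}[Moments of an inverted average]
\label{lem:moments}
Let $B$ be the average of $m$ independent bits, not necessarily identically
distributed, and let $p=\eE B$. Then
\begin{align*}
|\eE Q(B)-Q(p)|\le\frac{K_2}{8m}\qquad\text{and}\qquad
\var Q(B)\le\frac{K_1^2}{4m}.
\end{align*}
\end{lemma}

\begin{IEEEproof}
A bit has variance at most $1/4$, so $\eE(B-p)^2\le 1/(4m)$. By Taylor's
theorem,
\begin{align*}
|Q(B)-Q(p)-Q'(p)(B-p)|\le\tfrac12K_2(B-p)^2 .
\end{align*}
The linear term has mean zero, which gives the first bound. For the second,
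$\var Q(B)\le\eE(Q(B)-Q(p))^2\le K_1^2\,\eE(B-p)^2$.
\end{IEEEproof}

\section{Estimation of the bandlimited signal}
\label{sec:estimation}

Perfect samples are treated first, since they set the benchmark that the
single-bit estimate has to meet.

\subsection{Estimation with perfect samples}
\label{sec:perfect}

The optimality of the order $1/N$ is argued in~\cite{KP12} by counting degrees
of freedom. The following is a precise version.

\begin{proposition}[Perfect samples cannot beat $1/N$]
\label{prop:lower}
Every estimate $\widehat{G}$ computed from $\{Y_n\}$, possibly with independent
randomization, satisfies
\begin{align*}
D(\widehat{G})\ge\frac18\min\Big\{1,\frac{\sigma^2}{\lambda N}\Big\}.
\end{align*}
\end{proposition}

\begin{IEEEproof}
The argument is given in the Appendix.
\end{IEEEproof}

No separate upper bound is needed for perfect samples, because the bits can be
computed from them.

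\subsection{Estimation with single-bit samples}
\label{sec:onebit}

Let $m=\lceil\sqrt{N}\rceil$, and partition the time axis into the intervals
$I_k=[km\tau,(k+1)m\tau)$, $k\in\zZ$. The average of the $m$ bits recorded in
$I_k$ is
\begin{align*}
B_k:=\frac1m\sum_{n=km}^{(k+1)m-1}X_n .
\end{align*}
The estimate is obtained by passing the staircase signal that equals $Q(B_k)$
on $I_k$ through the filter $\phi$:
\begin{align}
\Gbit(t):=\sum_k w_k(t)\,Q(B_k),\qquad w_k(t):=\int_{I_k}\phi(t-u)\dd u .
\label{eq:estimate}
\end{align}
The variables $Q(B_k)$ are independent and uniformly bounded, and
$\sum_k|w_k(t)|\le C_\phi$. The series therefore converges absolutely, and its
mean and variance can be computed term by term.

\begin{proposition}[Blockwise inversion has distortion $O(1/N)$]
\label{prop:upper}
For every $\sigma>0$ and every $N\ge1$,
\begin{align}
D(\Gbit)\le\frac{C}{N},\qquad\text{where }
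C:=C_\phi^2\Big(\frac{K_2}{8}+\frac{2L_\phi}{\lambda}\Big)^2
+\frac{K_1^2E_\phi}{4\lambda}.
\label{eq:C}
\end{align}
\end{proposition}

\begin{IEEEproof}
Fix $g\in\BL$ and $t\in\rR$.

\textit{Bias.} By (\ref{eq:bitmean}), $p_k:=\eE B_k$ is the average of
$F(g(n\tau))$ over the sampling times $n\tau\in I_k$. Since $F$ is increasing
and $|g|\le1$, (\ref{eq:Q}) shows that $Q(p_k)$ lies between the smallest and
the largest of these values $g(n\tau)$. By (\ref{eq:lipschitz}), it is within
$L_\phi m\tau$ of $g(u)$ for every $u\in I_k$. Together with
Lemma~\ref{lem:moments}, this gives
\begin{align*}
|\eE Q(B_k)-g(u)|\le\frac{K_2}{8m}+L_\phi m\tau\qquad\text{for all }u\in I_k .
\end{align*}
Because $g=g\star\phi$, it follows that
\begin{align}
|\eE\Gbit(t)-g(t)|
=\Big|\sum_k\int_{I_k}\big(\eE Q(B_k)-g(u)\big)\phi(t-u)\dd u\Big|
\le C_\phi\Big(\frac{K_2}{8m}+L_\phi m\tau\Big).
\label{eq:bias}
\end{align}

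\textit{Variance.} The Cauchy--Schwarz inequality gives
$w_k(t)^2\le m\tau\int_{I_k}\phi(t-u)^2\dd u$. By independence and
Lemma~\ref{lem:moments},
\begin{align}
\var\Gbit(t)=\sum_k w_k(t)^2\var Q(B_k)
\le m\tau E_\phi\cdot\frac{K_1^2}{4m}=\frac{K_1^2E_\phi}{4\lambda N}.
\label{eq:variance}
\end{align}

Finally, $\sqrt{N}\le m\le2\sqrt{N}$, so $1/m\le1/\sqrt{N}$ and
$m\tau\le2/(\lambda\sqrt{N})$. Adding the square of (\ref{eq:bias}) to
(\ref{eq:variance}) gives (\ref{eq:C}).
\end{IEEEproof}

Since $\Gbit$ is itself a function of the perfect samples,
Propositions~\ref{prop:lower} and~\ref{prop:upper} together give the main
result.

\begin{theorem}[Precision indifference principle]
\label{thm:main}
\textit{Let $\lambda>1$ and $\sigma>0$. Let $D^*_N$ be the infimum of the
distortion over all estimates based on perfect samples. For every $N\ge1$, the
single-bit estimate (\ref{eq:estimate}) satisfies
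\begin{align*}
\frac{c}{N}\ \le\ D^*_N\ \le\
\sup_{g\in\BL}\ \sup_{t\in\rR}\ \eE|\Gbit(t)-g(t)|^2\ \le\ \frac{C}{N},
\end{align*}
where $c=\frac18\min\{1,\sigma^2/\lambda\}$ and $C$ is given by (\ref{eq:C}).
Both constants depend only on $\lambda$ and $\sigma$.}
\end{theorem}

With $\sigma^2$ taken as the total variance of noise and dither, the upper
bound contains that of~\cite[Theorem~4.1]{KP12}, including the case in which
all of the noise is dither.

\subsection{Remarks on the proof}

\subsubsection{Comparison with the fixed-point proof}
The argument in~\cite{KP12} needs a Riemann-sum analysis of the filtered bits,
a complete metric space defined by a second kernel, a clipped map with a tuned
step size, a proof that this map contracts, Banach's theorem, and a second
recursion to carry the mean-squared error through the iterations.
Lemma~\ref{lem:moments} and the bounds (\ref{eq:lipschitz}), (\ref{eq:bias}),
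and (\ref{eq:variance}) replace all of these steps. The condition on the noise
variance arises in~\cite{KP12} because each iteration costs a factor
$C_\phi^2>1$, which must be offset by making $F$ nearly linear. Here the filter
is applied once, so $C_\phi$ affects only the constant.

\subsubsection{The role of dither}
For $|x|\le1$, differentiation of (\ref{eq:Q}) gives
$Q''(F(x))=2\pi x\,e^{x^2/\sigma^2}$, and $Q'(1/2)=\sqrt{2\pi}\,\sigma$. Hence
\begin{align*}
K_2=2\pi e^{1/\sigma^2}\qquad\text{and}\qquad
K_1\le\sqrt{2\pi}\,\sigma+K_2/2 .
\end{align*}
For $\sigma\ge1$, the constant $C$ is therefore at most $\sigma^2$ times a
function of $\lambda$. For small $\sigma$ it is large, and dithering up to unit
total variance keeps it bounded. Thus dither can improve the constant, but the
order $1/N$ does not require it when $\sigma>0$. With neither noise nor dither,
the constant signals $1/2$ and $1$ produce the same bits, and no consistent
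estimate exists.

\subsubsection{A larger class of noise}
Proposition~\ref{prop:upper} uses only the independence of the bits and
(\ref{eq:bitmean}), for a known function $F$ that is twice continuously
differentiable on $[-1,1]$ with $F'>0$. Suppose that the noise is $W_n+U_n$,
where the $U_n$ are independent of $\{W_n\}$ and of each other, with any known
common distribution. Then (\ref{eq:bitmean}) holds with $F$ replaced by
$x\mapsto\eE F(x+U_0)$. This function has the required properties, since the
derivatives of the Gaussian cdf are bounded and can be taken inside the
expectation. Proposition~\ref{prop:lower} also applies, with $\{U_n\}$ as the
randomization. So the extension discussed in~\cite[Sec.~IV-C]{KP12} holds with
no moment or symmetry condition on $U_n$.

\section{Conclusions and future work}
\label{sec:conclusions}

The precision indifference principle was proved by inverting the noise cdf on
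short blocks and then filtering once. The estimate is explicit, and it attains
the optimal order $1/N$ at every positive noise variance without dither. The
constants in Theorem~\ref{thm:main} were not optimized. The exact asymptotic
cost of single-bit quantization, as a function of $\sigma$, is a natural next
question.

\section{Appendix}

\subsection{Perfect samples have distortion at least of order $1/N$}

The zero signal will be compared with a small multiple of
\begin{align*}
s(t):=\frac{\sin\pi t}{\pi t}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{j\omega t}\dd\omega .
\end{align*}
By (\ref{eq:phi}), $\tilde{\phi}$ is the convolution of the indicator of
$[-\pi-a,\pi+a]$ with the uniform probability density on $[-a,a]$. Hence
$\tilde{\phi}=1$ on $[-\pi,\pi]$, and Fubini's theorem gives $s\star\phi=s$.
Since $|s|\le1$, the signal $\theta s$ belongs to $\BL$ for $0\le\theta\le1$.
Because $\tau<1$, the numbers $s(n\tau)$ are the Fourier coefficients of the
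function $\tau^{-1}\indicator(|\omega|\le\pi\tau)$ on $[-\pi,\pi]$. Parseval's
identity then gives $\sum_n s(n\tau)^2=1/\tau$.

The Cameron--Martin formula~\cite[Sec.~2.4]{B98} is used in the following form.
If $\rho:=\sigma^{-2}\sum_n v_n^2$ is finite, then the law of $\{v_n+W_n\}$ has
density $\Lambda=\exp(S-\rho/2)$ with respect to the law of $\{W_n\}$, where
$S(y)=\sigma^{-2}\sum_n v_ny_n$ is ${\cal N}(0,\rho)$ under the latter law. In
particular, $\Lambda$ has second moment $e^{\rho}$ under that law.

Take $\theta=\min\{1,\sigma\sqrt{\tau}\}$ and $v_n=\theta s(n\tau)$, so that
$\rho=\theta^2/(\sigma^2\tau)\le1$. Write $\eE_0$ and $\eE_1$ for expectation
when the signal is $0$ and $\theta s$, respectively. Independent randomization
does not change the density $\Lambda$. Let $D=D(\widehat{G})$, which may be
assumed finite. The two signals take the values $0$ and $\theta$ at $t=0$, so
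$\eE_0\widehat{G}(0)^2\le D$ and $\eE_1(\widehat{G}(0)-\theta)^2\le D$. Two
applications of the Cauchy--Schwarz inequality give
\begin{align*}
\theta-\sqrt{D}\ \le\ \eE_1\widehat{G}(0)\ =\ \eE_0\big[\Lambda\,\widehat{G}(0)\big]
\ \le\ \sqrt{e^{\rho}D}\ \le\ \sqrt{eD}.
\end{align*}
Thus $D\ge\theta^2/(1+\sqrt{e})^2\ge\theta^2/8$. Since
$\theta^2=\min\{1,\sigma^2/(\lambda N)\}$, Proposition~\ref{prop:lower} follows.

\end{document}
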